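\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\D}{\mathcal D}
\newcommand{\J}{\mathcal J}
\newcommand{\E}{\mathcal E}
\newcommand{\Om}{\Omega_{0,1}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\ud}{\,\mathrm d}
\newcommand{\wk}{\rightharpoonup}
\newcommand{\br}[1]{\langle #1\rangle}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\begin{document}
\title[The threshold for second-order interpolation of diffeomorphisms]{The sharp Sobolev threshold for second-order interpolation on the group of diffeomorphisms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This note deals with curves of diffeomorphisms of the torus that minimize the covariant acceleration of the right-invariant $H^s$ metric, the acceleration being measured in $H^{s'}$. Vialard proved that minimizers exist if $s'\geq s+1$ and asked about $s'>s$. We prove existence for every $s'>s$ and every Hilbert norm on $H^{s'}$, and we show that this range is optimal. For $s'<s$, the infimum depends only on the mean velocities at the endpoints and is attained only for exceptional data. For $s'=s$, there is an equivalent norm for which an open set of smooth data has no minimizer.
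\end{abstract}
\maketitle

\section{Introduction}

Riemannian cubics \cite{NHP89} extend cubic splines to a Riemannian manifold: they minimize the mean square of the covariant acceleration, with positions and velocities prescribed at both ends. They always exist on a complete manifold of finite dimension \cite{GG02}. Their use for time sequences of shapes and medical images \cite{TV12,GHM12,SVN15} leads to the same problem on a group of diffeomorphisms with a right-invariant Sobolev metric. If the order $s$ of the metric exceeds $d/2+1$, this group is complete and has minimizing geodesics \cite{BV17}. The second-order problem is harder, because the acceleration is quadratic in the velocity and does not pass to weak limits. Tahraoui and Vialard \cite{TV16} described the resulting defect, and computed the relaxed functional, for the $H^2$ metric on an interval. Heeren, Rumpf and Wirth \cite{HRW19} obtained splines for a class of metrics whose Christoffel map is weakly continuous. The work closest to ours is \cite{Via18}, where Vialard keeps the covariant derivative $\frac{D}{Dt}$ of the $H^s$ metric but changes the norm:
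\begin{equation}\label{EqJ}
\J(\varphi)=\int_0^1\Big\|\frac{D}{Dt}\dot\varphi\circ\varphi^{-1}\Big\|_{H^{s'}}^2\ud t\,.
\end{equation}
He proves on the flat torus $\T^d$ that a minimizer exists when $s'\geq s+1$, and leaves the case $s'>s$ as an open question.

We answer this question and show that the result cannot be extended to any $s'\le s$. Let $\D^r$ be the identity component of the group of $H^r$ diffeomorphisms of $\T^d$. We call $z=(\varphi_0,v_0,\varphi_1,v_1)\in T\D^s\times T\D^s$ the \emph{data}, and we set
\begin{gather*}
\Om(z)=\{\varphi\in H^2([0,1],\D^s)\,:\,\varphi(i)=\varphi_i,\ \dot\varphi(i)=v_i\text{ for }i=0,1\}\,,\\
c(z)=\int_{\T^d}\big(v_1\circ\varphi_1^{-1}-v_0\circ\varphi_0^{-1}\big)\ud x\in\R^d\,,
\end{gather*}
where $\mathrm dx$ has total mass one. The data are \emph{exceptional} if some path in $\Om(z)$ satisfies $\frac{D}{Dt}\dot\varphi\equiv c(z)$. Exceptional data form a closed set with empty interior (Remark \ref{RemExceptional}). For instance, data with $\varphi_0\ne\varphi_1$ and $v_0=v_1=0$ are never exceptional.

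\begin{theorem}[Main result]\label{ThmMain}
Let $d\geq1$, let $s>d/2+1$ be a real number, and let the metric be defined by the operator $(1-\Delta)^s$.
\begin{enumerate}
\item If $s'>s$, then $\J$ has a minimizer on $\Om(z)$ for all $z\in T\D^{s'}\times T\D^{s'}$, and every minimizer lies in $H^2([0,1],\D^{s'})$. This holds for any Hilbert norm defining the topology of $H^{s'}$.
\item If $s'<s$ and $H^{s'}$ has its standard norm, then $\inf_{\Om(z)}\J=|c(z)|^2$ for all $z$. The infimum is attained only if $z$ is exceptional.
\item If $s'=s$, there are a translation-invariant Hilbert norm on $H^s$, equivalent to the standard one, and a non-empty $C^\infty$-open set of smooth data for which $\J$ has no minimizer.
\end{enumerate}
Hence minimizers exist for all smooth data and all Hilbert norms on $H^{s'}$ if and only if $s'>s$.
\end{theorem}

Existence in fact requires only a compact embedding in $H^s$, so a logarithmic gain of regularity is enough. The norm in the third statement is not the one defining the metric, and we make no claim about that particular choice.

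The proofs adapt ideas from other fields. For existence, we remove the defect by comparing two energy identities, as in the weak-strong uniqueness argument of \cite{BDS11}. For $s'\le s$, we show that the defect found in \cite{TV16} can imitate any force of zero mean. This combines the superposition of plane waves of Nash \cite{Nas54} and De Lellis and Sz\'ekelyhidi \cite{DS13} with the fast oscillations in time of Agrachev and Sarychev \cite{AS05}. The norm at $s'=s$ is built by an induction in the spirit of James' theorem \cite{Jam64} and Simons' inequality \cite{Sim72}.

\section{Background on right-invariant Sobolev metrics}

\textbf{The group and its metric.} Let $\T^d=\R^d/2\pi\Z^d$, $H^r=H^r(\T^d,\R^d)$ and
\[
\|f\|_r^2=\sum_{k\in\Z^d}\br k^{2r}|\hat f_k|^2\,,\qquad \br k=(1+|k|^2)^{1/2}\,,\qquad A=(1-\Delta)^s\,.
\]
We write $\bar f$ for the mean of $f$, $P_N$ for the projection on the frequencies $|k|\le N$, and $L^pH^r$ for $L^p([0,1],H^r)$. The norm of $L^2H^s$ is denoted by $\tn\cdot$. Throughout, $s>d/2+1$, so that $\br k^{1-s}\in\ell^2(\Z^d)$ and $H^s\subset C^1$.

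An element of $\D^r$ has the form $\Id+h$, with $h\in H^r$ defined modulo $2\pi\Z^d$. We use $h$ as a coordinate, so that $T\D^r=\D^r\times H^r$. For $r\geq s$, an element of $\D^s$ of class $H^r$ belongs to $\D^r$, since it can be joined to $\Id$ by a polygonal path with smooth intermediate vertices. We rely on the following known results.

\begin{theorem}\label{ThmKnown}
Let $r,s>d/2+1$.
\begin{enumerate}
\item \cite{EM70,IKT13} $\D^r$ is a topological group, and $(f,\varphi)\mapsto f\circ\varphi$ is continuous from $H^r\times\D^r$ to $H^r$.
\item \cite{BV17} The flow $\operatorname{Fl}_t(u)$ of $u\in L^1H^r$ is a continuous path in $\D^r$, and $\operatorname{Fl}_t:L^1H^r\to\D^r$ is continuous for each $t$.
\item \cite{EM70,BBC20} The formula $G_\varphi(v,v)=\|v\circ\varphi^{-1}\|_s^2$ defines a smooth strong Riemannian metric on $\D^s$ (see also \cite[Theorem 2.8]{BM26}).
\end{enumerate}
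\end{theorem}

By (1) and linearity, the norms of the operators $f\mapsto f\circ\varphi^{\pm1}$ on $H^r$ are locally bounded in $\varphi\in\D^r$. For $r=s$ they are bounded on every ball of the geodesic distance. Indeed, the elements of such a ball are products of a bounded number of elements of a fixed neighborhood of $\Id$, as in \cite[Lemma 3.5]{BV17}.

\textbf{The acceleration.} In coordinates, $\frac D{Dt}\dot\varphi=\ddot\varphi+\Gamma(\varphi)(\dot\varphi,\dot\varphi)$, where $\Gamma$ is a smooth map from $\D^s$ to the bounded symmetric bilinear maps $H^s\times H^s\to H^s$. Right translations are isometries and are affine in our coordinates, hence
\begin{equation}\label{EqInv}
\Gamma(\eta\circ\varphi)(v\circ\varphi,v\circ\varphi)=\Gamma(\eta)(v,v)\circ\varphi\,.
\end{equation}
Let $S=\Gamma(\Id)$. For smooth vector fields $u$ and $\zeta$, Koszul's formula gives
\begin{equation}\label{EqS}
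\br{u\cdot\nabla u+S(u,u),\zeta}_s=\int_{\T^d}Au\cdot(\zeta\cdot\nabla u-u\cdot\nabla\zeta)\ud x\,.
\end{equation}
For $\varphi\in H^2([0,1],\D^s)$, we call $u=\dot\varphi\circ\varphi^{-1}\in C([0,1],H^s)$ its \emph{velocity} and $\alpha=\frac D{Dt}\dot\varphi\circ\varphi^{-1}\in L^2H^s$ its \emph{acceleration}. They satisfy
\begin{equation}\label{EqEuler}
\partial_tu+u\cdot\nabla u+S(u,u)=\alpha\,,\qquad\ddot\varphi=(\alpha-S(u,u))\circ\varphi\,.
\end{equation}
Since the connection is metric,
\begin{equation}\label{EqEnergy}
\|u(t)\|_s^2=\|u(0)\|_s^2+2\int_0^t\br{\alpha,u}_s\ud\tau\,,\qquad\|u(t)\|_s\le\|u(0)\|_s+\tn\alpha\,.
\end{equation}
The right-hand side of \eqref{EqS} vanishes when $\zeta$ is constant. By density, $u\cdot\nabla u+S(u,u)$ has zero mean for every $u\in H^s$. Therefore
\begin{equation}\label{EqMean}
\bar\alpha=\frac{\mathrm d}{\mathrm dt}\bar u\,,\qquad\text{and}\qquad\int_0^1\bar\alpha\ud t=c(z)\quad\text{on }\Om(z)\,.
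\end{equation}

\section{The main result}

We prove a more precise form of Theorem \ref{ThmMain}. For a Hilbert space $\mathcal H\subset H^s$, let $\J_{\mathcal H}(\varphi)=\int_0^1\|\alpha\|_{\mathcal H}^2\ud t$, with value $+\infty$ if $\alpha\notin L^2([0,1],\mathcal H)$. For a bounded even weight $w:\Z^d\to(0,\infty)$, let
\[
|f|_w^2=\sum_kw(k)\br k^{2s}|\hat f_k|^2\,,\qquad\J_w(\varphi)=\int_0^1|\alpha|_w^2\ud t\,.
\]
The weight $w(k)=\br k^{2(s'-s)}$ gives the functional \eqref{EqJ} for $s'\le s$.

\begin{theorem}\label{ThmPrecise}
Let $s>d/2+1$.
\begin{enumerate}
\item Let $\mathcal H$ be compactly embedded in $H^s$ and let $z$ be any data. If $\J_{\mathcal H}$ is not identically $+\infty$ on $\Om(z)$, it has a minimizer there.

If $\mathcal H=H^{s'}$ with $s'>s$ and $(\varphi_0,v_0)\in T\D^{s'}$, then $\J_{\mathcal H}$ is finite exactly on $\Om(z)\cap H^2([0,1],\D^{s'})$. This set is non-empty if and only if $(\varphi_1,v_1)\in T\D^{s'}$.
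\item If $w(k)\to0$ as $|k|\to\infty$, then $\inf_{\Om(z)}\J_w=w(0)|c(z)|^2$ for all $z$. The infimum is attained if and only if $z$ is exceptional.
\item Let $K\subset T\D^s\times T\D^s$ be a compact set of non-exceptional data. There is a bounded radial weight $w\geq1$ such that $\J_w$ has no minimizer on $\Om(z)$ for any $z\in K$.
\end{enumerate}
\end{theorem}

The proof rests on six lemmas, of which the first two give existence. The argument of \cite{Via18} solves the Cauchy problem with $\alpha$ as a control. It uses that $\varphi\mapsto\alpha\circ\varphi$ is locally Lipschitz in $H^s$, which requires $\alpha\in H^{s+1}$. We avoid the Cauchy problem and pass to the limit directly in \eqref{EqEuler}.

\begin{lemma}\label{LemClosure}
Let $\varphi_n\in H^2([0,1],\D^s)$ be such that $(\varphi_n(0),\dot\varphi_n(0))$ converges in $T\D^s$. Assume that the accelerations satisfy
\begin{equation}\label{EqTight}
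\alpha_n\wk\alpha\ \text{ in }L^2H^s\,,\qquad\lim_{N\to\infty}\sup_n\tn{(1-P_N)\alpha_n}=0\,.
\end{equation}
Then there is $\varphi\in H^2([0,1],\D^s)$ with acceleration $\alpha$ such that, along a subsequence, $(\varphi_n(t),\dot\varphi_n(t))\to(\varphi(t),\dot\varphi(t))$ in $T\D^s$ for every $t$.
\end{lemma}

\begin{proof}
By \eqref{EqEnergy} and \eqref{EqEuler}, the velocities $u_n$ are bounded in $L^\infty H^s$ and $\partial_tu_n$ is bounded in $L^2H^{s-1}$. By Ascoli's theorem and interpolation, a subsequence converges to some $u\in L^\infty H^s$ in $C([0,1],H^r)$ for all $r<s$, hence in $C([0,1],C^1)$. Moreover, $y_n(t):=u_n(t)-u(t)\wk0$ in $H^s$ for every $t$.

After a further extraction, $S(y_n,y_n)\wk F$ in $L^2H^s$. The term $S(u,y_n)$ is bounded and tends weakly to $0$ at each time. Thus, in the sense of distributions,
\[
\partial_tu+u\cdot\nabla u+S(u,u)=\alpha-F\,.
\]
Let $\varphi(t)=\operatorname{Fl}_t(u)\circ\lim_n\varphi_n(0)$, which is a continuous path in $\D^s$. Since $u\in C([0,1],C^1)$ and $\partial_tu\in L^2([0,1],C^0)$, the chain rule applies along each trajectory. It gives $\ddot\varphi=(\alpha-F-S(u,u))\circ\varphi\in L^2H^s$. Hence $\varphi\in H^2([0,1],\D^s)$, with velocity $u$ and acceleration $\alpha-F$.

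We now compare the identities \eqref{EqEnergy} for $\varphi_n$ and for $\varphi$. By Theorem \ref{ThmKnown}(1), $u_n(0)\to u(0)$ in $H^s$. For each $N$, $P_Nu_n\to P_Nu$ strongly in $L^2H^s$, so \eqref{EqTight} yields $\int_0^t\br{\alpha_n,u_n}_s\to\int_0^t\br{\alpha,u}_s$. The following limit therefore exists for every $t$:
\[
e(t):=\lim_n\|y_n(t)\|_s^2=\lim_n\|u_n(t)\|_s^2-\|u(t)\|_s^2=2\int_0^t\br{F,u}_s\ud\tau\,.
\]
By the definition of $F$, the boundedness of $S$ and dominated convergence,
\[
e(t)=2\lim_n\int_0^t\br{S(y_n,y_n),u}_s\ud\tau\le C\int_0^te(\tau)\ud\tau\,.
\]
Gronwall's lemma gives $e=0$. Thus $F=0$, and $u_n\to u$ in $H^s$ at each time and in $L^1H^s$. Parts (1) and (2) of Theorem \ref{ThmKnown} then give the convergence of $\varphi_n(t)$ and of $\dot\varphi_n(t)=u_n(t)\circ\varphi_n(t)$.
\end{proof}

\begin{lemma}\label{LemReg}
Let $r\geq s$ and $\varphi\in H^2([0,1],\D^s)$ with $(\varphi(0),\dot\varphi(0))\in T\D^r$. Then $\alpha\in L^2H^r$ if and only if $\varphi\in H^2([0,1],\D^r)$.
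\end{lemma}

\begin{proof}
For $1\le L\le\infty$, let $Q$ be the Fourier multiplier with symbol
\[
\omega(\xi)=\br\xi^s\min(\br\xi,L)^{r-s}\,.
\]
The function $\omega(\xi)\br\xi^{-s}$ is nondecreasing in $|\xi|$. We also have $\omega(3\xi)\le3^r\omega(\xi)$ and $|\nabla\omega(\xi)|\le r\,\omega(\xi)/\br\xi$. We claim that
\begin{equation}\label{EqTame}
\|QS(u,u)\|_0+\|[Q,u\cdot\nabla]u\|_0\le C\|u\|_s\|Qu\|_0\,,
\end{equation}
with $C$ independent of $L$.

Let $B(\xi,\xi')=\br\xi^{2s}\xi'+\br{\xi'}^{2s}\xi$. Formula \eqref{EqS} reads
\[
AS(u,u)=u\cdot\nabla Au+(\dv u)Au-A(u\cdot\nabla u)+(Du)^TAu\,.
\]
After symmetrization of the last term, the $k$-th Fourier coefficient of this field is
\[
i\sum_{p+q=k}\Big((B(k,-q)\cdot\hat u_p)\,\hat u_q+\tfrac12(\hat u_p\cdot\hat u_q)\,B(p,q)\Big)\,.
\]
Suppose $|\xi'|\le|\xi|$. Then $|B(\xi,\xi')|\le2\br\xi^{2s}\br{\xi'}$. Writing
\[
B(\xi,\xi')=\br\xi^{2s}(\xi+\xi')+(\br{-\xi'}^{2s}-\br\xi^{2s})\,\xi\,,
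\]
we also get $|B(\xi,\xi')|\le C\br\xi^{2s}|\xi+\xi'|$. So $B(k,-q)$ and $B(p,q)$ are both bounded by a constant times the smallest of $\br p,\br q,\br k$ times the $2s$-th power of the largest. This bound is symmetric in $p$ and $q$, hence
\[
\omega(k)\,|\widehat{S(u,u)}_k|\le C\sum_{p+q=k,\ |p|\le|q|}\omega(k)\frac{\br q^{2s}}{\br k^{2s}}\min(\br p,\br k)\,|\hat u_p||\hat u_q|\,.
\]
This inequality extends to $u\in H^s$ by density.

The terms with $|k|\geq|q|/2$ are at most $C\br p|\hat u_p|\,\omega(q)|\hat u_q|$. They are handled by Young's inequality, since $\sum_p\br p|\hat u_p|\le C\|u\|_s$. If $|k|<|q|/2$, then $|p|>|q|/2$ and $\omega(k)\br k^{-s}\le\omega(q)\br q^{-s}$. These terms are at most $C\br k^{1-s}\br p^s|\hat u_p|\,\omega(q)|\hat u_q|$. By the Cauchy--Schwarz inequality their sum is at most $C\br k^{1-s}\|u\|_s\|Qu\|_0$, which is square summable in $k$. This bounds the first term of \eqref{EqTame}.

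The bound on the commutator follows from Young's inequality and
\[
|\omega(p+q)-\omega(q)|\,|q|\le C\big(\br p\,\omega(q)+\br q\,\omega(p)\big)\,.
\]
For $|p|\le|q|/2$ this comes from the bound on $\nabla\omega$, and otherwise from $|q|,|p+q|\le3|p|$. The claim is proved.

Taking $L=\infty$ shows that $S$ is bounded on $H^r$. If $\varphi\in H^2([0,1],\D^r)$, it follows that $\alpha=\ddot\varphi\circ\varphi^{-1}+S(u,u)\in L^2H^r$.

Conversely, let $\alpha\in L^2H^r$ and $L<\infty$. The function $y=Qu\in C([0,1],L^2)$ solves
\[
\partial_ty+u\cdot\nabla y=Q\alpha-QS(u,u)-[Q,u\cdot\nabla]u\,.
\]
The $L^2$ estimate for weak solutions of a transport equation with Lipschitz velocity \cite{DL89} and \eqref{EqTame} give
\[
\|y(t)\|_0\le\|u(0)\|_r+\int_0^t\big(\|\alpha\|_r+C\|u\|_s\|y\|_0\big)\ud\tau\,.
\]
We apply Gronwall's lemma and let $L\to\infty$ to obtain $u\in L^\infty H^r$. Then $\varphi\in C([0,1],\D^r)$ by Theorem \ref{ThmKnown}(2), and $\ddot\varphi\in L^2H^r$ by \eqref{EqEuler}.
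\end{proof}

\begin{remark}\label{RemExceptional}
The set of exceptional data is closed, by Lemma \ref{LemClosure}. The equation $\ddot\varphi+\Gamma(\varphi)(\dot\varphi,\dot\varphi)=c$ is a smooth ordinary differential equation. Hence, once $\varphi_0$, $v_0$ and $v_1\circ\varphi_1^{-1}$ are given, at most one $\varphi_1$ makes the data exceptional. Non-exceptional data thus form an open dense set, which contains smooth data. A small closed $H^{s+1}$ ball around such data is compact in $T\D^s\times T\D^s$ and can be taken as $K$. This shows that Theorem \ref{ThmPrecise} implies Theorem \ref{ThmMain}.
\end{remark}

The next three lemmas describe what happens without the second condition in \eqref{EqTight}. Oscillations can then cancel the low frequencies of the acceleration, except for its mean.

\begin{lemma}\label{LemWaves}
Let $f$ be a smooth vector field with $\bar f=0$. There are smooth vector fields $W_n$ such that $W_n\wk0$ and $S(W_n,W_n)\wk f$ in $H^s$.
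\end{lemma}

\begin{proof}
Let $\Xi\subset\Z^d$ consist of the basis vectors $e_i$ and of the $e_i+e_j$ with $i<j$. For $\xi\in\Xi$, write $\nu=\xi/|\xi|$ and
\[
M_\xi=(s-1)\,\nu\otimes\nu-\tfrac12I\,.
\]
The matrices $\nu\otimes\nu$ form a basis of the symmetric matrices. The linear map $X\mapsto(s-1)X-\frac12(\operatorname{tr}X)I$ is invertible, because $s-1$ and $s-1-d/2$ are nonzero. So the $M_\xi$ also form a basis.

Solve $\Delta Y=-Af$ and let $\sigma=DY+(DY)^T-(\dv Y)I$. This field is symmetric and $-\dv\sigma=Af$. We add to it a large constant multiple of $\sum_\xi M_\xi$, which leaves its divergence unchanged. We can then write $\sigma=\sum_\xi a_\xi^2M_\xi$ with smooth positive functions $a_\xi$. With $\lambda=n|\xi|$ and $\vartheta=n\,\xi\cdot x$, define
\[
W_n=\sqrt2\,\sum_{\xi\in\Xi}\lambda^{-s}a_\xi\cos\vartheta\ \nu\,.
\]
Taylor's formula gives $|\br{n\xi+k}^{2s}-\lambda^{2s}-2s\lambda^{2s-1}\nu\cdot k|\le C\lambda^{2s-2}\br k^{2s}$. Hence, with a remainder measured in $L^2$,
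\[
AW_n=\sqrt2\,\sum_\xi\lambda^s\Big(a_\xi\cos\vartheta+\frac{2s}\lambda\,\partial_\nu a_\xi\sin\vartheta\Big)\nu+O(n^{s-2})\,.
\]
In particular $W_n$ is bounded in $H^s$. It tends to $0$ in $C^1$, so $W_n\wk0$ in $H^s$. For smooth $\zeta$, the field $\zeta\cdot\nabla W_n-W_n\cdot\nabla\zeta$ equals
\[
\sqrt2\,\sum_\xi\lambda^{-s}\Big(-\lambda(\zeta\cdot\nu)a_\xi\sin\vartheta\ \nu+\big((\zeta\cdot\nabla a_\xi)\nu-a_\xi\partial_\nu\zeta\big)\cos\vartheta\Big)\,.
\]

We insert both expressions in \eqref{EqS}. The term $\br{W_n\cdot\nabla W_n,\zeta}_s$ tends to $0$, and the remainder contributes $O(1/n)$. A term with nonzero frequency $n(\pm\xi\pm\xi')$ is $O(n)$ times the corresponding Fourier coefficient of a fixed smooth function, so it tends to $0$. Only the means of $\cos^2\vartheta$ and $\sin^2\vartheta$ remain. Integrating by parts, we get
\begin{align*}
\lim_n\br{S(W_n,W_n),\zeta}_s&=\sum_\xi\int\Big(a_\xi\,\zeta\cdot\nabla a_\xi-a_\xi^2\,\nu\cdot\partial_\nu\zeta-2s(\zeta\cdot\nu)\,a_\xi\partial_\nu a_\xi\Big)\ud x\\
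&=\sum_\xi\int a_\xi^2\,M_\xi:D\zeta\ud x=\int\sigma:D\zeta\ud x=\br{f,\zeta}_s\,.
\end{align*}
Since $S(W_n,W_n)$ is bounded in $H^s$, the lemma follows.
\end{proof}

\begin{lemma}\label{LemMean}
For all data $z$, there is a path $\psi\in\Om(z)$ whose acceleration has mean $c(z)$ at almost every time.
\end{lemma}

\begin{proof}
Since $\D^s$ is a connected Hilbert manifold, some path in $\Om(z)$ is equal to $\Id$ on $[\frac13,\frac23]$. Choose a nonzero $\chi\in C_c^\infty((\frac13,\frac23))$ with $|\chi|<1$, and let $\ell\in\R^d$. On this interval, replace the path by the one with components $x_i+\chi(t)\sin(x_i+\ell_it)$, and call the result $\psi^0$. Its mean velocity $\bar u=\int\dot\psi^0\det D\psi^0\ud x$ belongs to $H^1([0,1],\R^d)$ and equals $\frac12\chi^2\ell$ on $[\frac13,\frac23]$.

We can therefore choose $\ell$ so that $\int_0^1\bar u\ud t=\frac12(\bar u(0)+\bar u(1))$. The function
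\[
g(t)=\int_0^t\big(\bar u(0)+\tau c(z)-\bar u(\tau)\big)\ud\tau
\]
and its derivative then vanish at $t=0$ and $t=1$. The path $\psi=\psi^0+g$ lies in $\Om(z)$ and has mean velocity $\bar u(0)+tc(z)$. We conclude by \eqref{EqMean}.
\end{proof}

From now on, for a path in $\Om(z)$, we write $\gamma=\alpha-c(z)$.

\begin{lemma}\label{LemOsc}
For all data $z$ and all $\varepsilon>0$, there is $R>0$ with the following property. For every $N$, some path in $\Om(z)$ satisfies $\tn\gamma\le R$ and $\tn{P_N\gamma}\le\varepsilon$.
\end{lemma}

\begin{proof}
Let $\psi$ be given by Lemma \ref{LemMean}, let $\beta$ be its acceleration and let $c=c(z)$. Choose a step function $f$ on a uniform partition of $[0,1]$, whose values are smooth vector fields of zero mean, such that $\tn{\beta-c+f}\le\varepsilon/5$. Applying Lemma \ref{LemWaves} to each value, we obtain step functions $W_n$, uniformly bounded in $H^s$, such that $W_n(t)\wk0$ and $S(W_n(t),W_n(t))\wk f(t)$.

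By approximating $\min(t,1-t)$ in $W_0^{1,4}(0,1)$, choose $\theta\in C_c^\infty((0,1))$ with
\[
\|(\theta')^2-1\|_{L^2(0,1)}\,\max_t\|f(t)\|_s\le\varepsilon/5\,,
\]
and extend it with period $1$. Let $M$ be a multiple of the number of steps, and set
\[
\psi_M(t)=\psi(\lfloor Mt\rfloor/M)\,,\qquad h_n(t)=\frac{\theta(Mt)}M\,W_n(t)\circ\psi_M(t)\,,\qquad\varphi_n=\psi+h_n\,.
\]
The function $h_n$ is smooth in time and vanishes near $t=0$ and $t=1$. Moreover,
\[
\|h_n(t)\|_s\le C/M\,,\qquad\|\dot h_n(t)\|_s\le C\,,\qquad\|\ddot h_n(t)\|_s\le CM\,,
\]
with $C$ independent of $t$, $n$ and $M$. For $M$ large, $\varphi_n$ thus belongs to $\Om(z)$. It takes its values in a neighborhood of the compact set $\psi([0,1])$ on which $\Gamma$ and the composition operators are bounded.

The acceleration of $\varphi_n$ is $\alpha_n=(g_n+r_n)\circ\varphi_n^{-1}$, where
\begin{align*}
g_n&=\beta\circ\psi+\ddot h_n+2\Gamma(\psi)(\dot\psi,\dot h_n)+\Gamma(\psi_M)(\dot h_n,\dot h_n)\,,\\
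r_n&=\big(\Gamma(\varphi_n)-\Gamma(\psi)\big)(\dot\varphi_n,\dot\varphi_n)+\big(\Gamma(\psi)-\Gamma(\psi_M)\big)(\dot h_n,\dot h_n)\,.
\end{align*}
By continuity of $\Gamma$ and of composition, we can fix $M$ so large that
\[
\sup_n\tn{r_n\circ\varphi_n^{-1}}\le\varepsilon/5\,,\qquad\tn{\theta'(Mt)^2\,(f\circ\psi_M\circ\psi^{-1}-f)}\le\varepsilon/5\,.
\]
The field $b=\beta+\theta'(Mt)^2f\circ\psi_M\circ\psi^{-1}$ then satisfies $\tn{b-c}\le3\varepsilon/5$. Since $\|g_n(t)\|_s\le C(\|\beta(t)\|_s+M)$, the quantity $\tn{\alpha_n-c}$ is bounded by some $R$ independent of $n$.

Now let $n\to\infty$ at a fixed time. The terms of $g_n$ that are linear in $h_n$ tend weakly to $0$. By \eqref{EqInv}, the last term equals $\theta'(Mt)^2S(W_n,W_n)\circ\psi_M$. Hence $g_n\wk b\circ\psi$ in $H^s$, and so $g_n\to b\circ\psi$ uniformly on $\T^d$. Likewise $h_n\to0$ uniformly, so that $\varphi_n^{-1}\to\psi^{-1}$ uniformly. It follows that $g_n\circ\varphi_n^{-1}\to b$ uniformly on $\T^d$, for almost every $t$. By dominated convergence, $\tn{P_N(g_n\circ\varphi_n^{-1}-b)}\to0$ for each $N$. Therefore $\limsup_n\tn{P_N(\alpha_n-c)}\le4\varepsilon/5$.
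\end{proof}

The last lemma will let us treat a compact set of data with a single weight. The distance between two data is the sum of the $H^s$ distances between their four components, for the closest choice of coordinates.

\begin{lemma}\label{LemMove}
Let $K$ be a compact set of data and let $R>0$. There are $C,\delta_0>0$ such that the following holds for all $z,z'\in K$ at distance $\delta\le\delta_0$. For every $\varphi\in\Om(z)$ with $\tn\gamma\le R$, there is $\varphi'\in\Om(z')$ such that $\gamma'=\alpha'-c(z')$ satisfies, for all $N,N'\geq1$,
\begin{gather*}
\tn{\gamma'}\le\tn\gamma+C\delta\,,\qquad\tn{P_N(\gamma'-\gamma)}\le CN^s\delta\,,\\
\tn{P_N\gamma'}\le\tn{P_{N'}\gamma}+C\big(\delta+(N/N')^s\big)\,.
\end{gather*}
\end{lemma}

\begin{proof}
By \eqref{EqEnergy}, the velocity $u$ is bounded in $H^s$ and $\varphi$ stays in a ball of the geodesic distance, both in terms of $K$ and $R$ only. The operators $f\mapsto f\circ\varphi(t)^{-1}$ are therefore uniformly bounded on $H^s$.

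Let $p$ be the cubic polynomial in $t$, with coefficients in $H^s$, whose values and derivatives at $0$ and $1$ are the components of $z'-z$. The maps $p\circ\varphi^{-1}$, $\dot p\circ\varphi^{-1}$ and $\ddot p\circ\varphi^{-1}$ are $O(\delta)$ in $H^s$. For $\delta_0$ small, $\eta=\Id+p\circ\varphi^{-1}$ stays in a neighborhood of $\Id$ on which $G$ and $\Gamma$ are Lipschitz. Then $\varphi'=\varphi+p=\eta\circ\varphi$ belongs to $\Om(z')$. With $v=u+\dot p\circ\varphi^{-1}$, formula \eqref{EqInv} gives
\[
\alpha'\circ\eta=\alpha+\ddot p\circ\varphi^{-1}+\Gamma(\eta)(v,v)-\Gamma(\Id)(u,u)\,.
\]
The map $c(z)=\int(v_1\det D\varphi_1-v_0\det D\varphi_0)\ud x$ is Lipschitz on $K$. Hence
\[
\tn{\gamma'-\gamma\circ\eta^{-1}}\le C\delta\,.
\]
The three inequalities now follow, in order, from these bounds for $f\in H^s$:
\begin{gather*}
\|f\circ\eta^{-1}\|_s^2=G_\eta(f,f)\le(1+C\delta)\|f\|_s^2\,,\\
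\|P_N(f\circ\eta^{-1}-f)\|_s\le CN^s\|Df\|_{L^\infty}\|\eta^{-1}-\Id\|_{L^\infty}\le CN^s\delta\|f\|_s\,,\\
\big\|P_N\big((f-P_{N'}f)\circ\eta^{-1}\big)\big\|_s\le CN^s\|f-P_{N'}f\|_0\le C(N/N')^s\|f\|_s\,.
\end{gather*}
For the third inequality, we also apply the first bound to $P_{N'}\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmPrecise}]
\emph{Part (1).} Take a minimizing sequence. We may assume that its accelerations converge weakly to some $\alpha$ in $L^2([0,1],\mathcal H)$. Since the embedding is compact, the norm of $1-P_N:\mathcal H\to H^s$ tends to $0$, so \eqref{EqTight} holds. Lemma \ref{LemClosure} provides a path in $\Om(z)$ with acceleration $\alpha$. It is a minimizer by weak lower semicontinuity of the norm. The assertions on $H^{s'}$ follow from Lemma \ref{LemReg} and from the fact that $\D^{s'}$ is a connected Hilbert manifold.

\emph{Part (2).} For any bounded weight and any $\varphi\in\Om(z)$, \eqref{EqMean} gives
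\begin{equation}\label{EqSplit}
\J_w(\varphi)=w(0)|c(z)|^2+\E_w(\varphi)\,,\qquad\text{where }\ \E_w(\varphi)=\int_0^1|\gamma|_w^2\ud t\,.
\end{equation}
The paths of Lemma \ref{LemOsc} satisfy $\E_w\le\varepsilon^2\max w+R^2\sup_{|k|>N}w(k)$. Letting $N\to\infty$ and then $\varepsilon\to0$, we get $\inf\E_w=0$. This infimum is attained exactly when $\gamma=0$ for some path, that is, when $z$ is exceptional.

\emph{Part (3).} We proceed in three steps.

\emph{Step 1: uniform bounds on $K$.} The number
\[
\kappa=\inf\{\tn\gamma^2\,:\,z\in K,\ \varphi\in\Om(z)\}
\]
is positive. Otherwise there would be $z_n\to z\in K$ and paths in $\Om(z_n)$ with $\alpha_n\to c(z)$ strongly in $L^2H^s$, and $z$ would be exceptional by Lemma \ref{LemClosure}.

Next, there is $R>0$ such that, for all $z\in K$ and all $N$, some path in $\Om(z)$ satisfies
\begin{equation}\label{EqUniform}
\tn\gamma\le R\,,\qquad\tn{P_N\gamma}^2\le\kappa/4\,.
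\end{equation}
Indeed, apply Lemma \ref{LemOsc} at a point of $K$, with $\varepsilon=\sqrt\kappa/4$ and a cutoff $N'$ much larger than $N$. Lemma \ref{LemMove} then gives \eqref{EqUniform} on a neighborhood of this point in $K$ which does not depend on $N$. Finitely many such neighborhoods cover $K$.

\emph{Step 2: construction of the weight.} Let $\Lambda=4R^2/\kappa$ and $\mu_j=2^{-j}\Lambda$ for $j\geq1$. We choose integers $N_1<N_2<\dots$ by induction. Given $N_1,\dots,N_{j-1}$, define
\begin{gather*}
\E_{j,N}(\varphi)=\tn\gamma^2+\sum_{i<j}\mu_i\tn{P_{N_i}\gamma}^2+2\mu_j\tn{P_N\gamma}^2\,,\\
m_{j,N}(z)=\inf_{\Om(z)}\E_{j,N}\,,\qquad m_j(z)=\sup_Nm_{j,N}(z)\,.
\end{gather*}
The functions $m_{j,N}$ are nondecreasing in $N$. By \eqref{EqUniform}, they are bounded by $(1+\Lambda)R^2$ on $K$.

We claim that $m_{j,N}\to m_j$ uniformly on $K$. Almost minimizing paths satisfy $\tn\gamma^2\le(1+\Lambda)R^2+1$, so Lemma \ref{LemMove} applies to them. For $N\le N'$ and $z,z'\in K$ at distance at most $\delta\le\min(\delta_0,1)$, it gives
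\begin{equation}\label{EqCompare}
m_{j,N}(z')\le m_{j,N'}(z)+C_j\big(\delta+(N/N')^s\big)\,,
\end{equation}
with $C_j$ independent of $N$, $N'$, $z$ and $z'$. In particular $|m_j(z')-m_j(z)|\le C_j\delta$. Take a finite $\delta$-net of $K$ and an integer $N$ such that $m_j\le m_{j,N}+\delta$ on this net. Let $z\in K$ and let $z'$ be a point of the net within distance $\delta$ of $z$. If $(N/N')^s\le\delta$, then \eqref{EqCompare} yields
\[
m_j(z)\le m_{j,N}(z')+(C_j+1)\delta\le m_{j,N'}(z)+(3C_j+1)\delta\,,
\]
which proves the claim.

We can thus choose $N_j$, larger than the preceding integers, such that
\begin{equation}\label{EqChoice}
m_j\le m_{j,N_j}+2^{-j-2}\mu_j\kappa\quad\text{on }K\,.
\end{equation}
Set $w(k)=1+\sum_{j\geq1}\mu_j\mathbf 1_{\{|k|\le N_j\}}$. Then $1\le w\le1+\Lambda$ and
\[
\E_w(\varphi)=\tn\gamma^2+\sum_{j\geq1}\mu_j\tn{P_{N_j}\gamma}^2\,.
\]

\emph{Step 3: there is no minimizer.} Let $z\in K$. Since $\sum_{i>l}\mu_i=\mu_l$, we have $\E_w\le(1+\mu_l)\,\E_{j,N_l}$ for all $l\geq j$. Taking infima and letting $l\to\infty$, we obtain
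\begin{equation}\label{EqUpper}
\inf_{\Om(z)}\E_w\le m_j(z)\qquad\text{for every }j\,.
\end{equation}
Suppose that $\varphi$ minimizes $\J_w$ on $\Om(z)$. By \eqref{EqSplit}, it also minimizes $\E_w$. Using \eqref{EqUpper} and \eqref{EqChoice}, we get
\begin{align*}
\mu_j\tn{(P_{N_{j+1}}-P_{N_j})\gamma}^2&\le\E_w(\varphi)-\E_{j,N_j}(\varphi)\\
&\le m_j(z)-m_{j,N_j}(z)\le2^{-j-2}\mu_j\kappa\,.
\end{align*}
Dividing by $\mu_j$ and summing over $j$ gives $\tn{(1-P_{N_1})\gamma}^2\le\kappa/4$. On the other hand, \eqref{EqUpper} and \eqref{EqUniform} give
\[
\Lambda\tn{P_{N_1}\gamma}^2\le\E_w(\varphi)\le m_1(z)\le R^2+\Lambda\kappa/4=\Lambda\kappa/2\,.
\]
Hence $\tn\gamma^2\le3\kappa/4$, which contradicts the definition of $\kappa$.
\end{proof}

The interpolation theorem \cite[Theorem 8]{Via18} extends to the same range of exponents.

\begin{theorem}[Interpolation of a time sequence]
Let $s'>s>d/2+1$, $t_1<\dots<t_m$ and $\psi_1,\dots,\psi_m\in\D^{s'}$. The functional
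\[
\|u(t_1)\|_{s'}^2+\int_{t_1}^{t_m}\|\alpha\|_{s'}^2\ud t
\]
has a minimizer among the paths $\varphi\in H^2([t_1,t_m],\D^{s'})$ such that $\varphi(t_i)=\psi_i$ for all $i$.
\end{theorem}

\begin{proof}
Admissible paths exist, and they have finite energy by Lemma \ref{LemReg}. Along a suitable minimizing sequence, $u_n(t_1)$ converges weakly in $H^{s'}$, hence strongly in $H^s$, and $\alpha_n$ converges weakly in $L^2([t_1,t_m],H^{s'})$. Lemma \ref{LemClosure} gives a limit path through the $\psi_i$, which lies in $H^2([t_1,t_m],\D^{s'})$ by Lemma \ref{LemReg}. Both terms of the functional are weakly lower semicontinuous, so this path is a minimizer.
\end{proof}

\section{Conclusion}

The order of the metric is the exact threshold for this model. Any gain of compactness over $H^s$ yields minimizers, so the full extra derivative of \cite{Via18} is not needed. Below $H^s$, the infimum does not depend on the diffeomorphisms to be interpolated, but only on the mean velocities. At the threshold, an equivalent norm can destroy existence on an open set of smooth data. That construction relies on the freedom to choose the norm, and it does not decide whether Riemannian cubics in the strict sense exist for all smooth data. We have also worked only on the torus. On a closed manifold, we expect Killing fields to take the place of the constant vector fields.

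\end{document}
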